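# Repeating the Noisy Label: A Short Proof of Hardness at the Next-Token Prediction Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

A misspecified autoregressive model can generate sequences that are much worse than those of the best model in its class. Rohatgi, Block, Huang, Krishnamurthy and Foster (2025) proved that this loss is partly computational. If learning parities with noise (LPN) is sub-exponentially hard, then no polynomial-time learner for autoregressive linear models of dimension $d$ and horizon $H$ has Hellinger approximation ratio $e^{\log^{1-c}\max(d,H)}$, for any $c>0$.

We give: **(1)** A short, elementary proof of this theorem, which also lowers its norm bound from $\sqrt d$ to $1$. The reduction sends each LPN label through a very noisy channel $H$ times, and Bayes' rule supplies the features. **(2)** An independent short proof of the accompanying upper bound, with a better running time, in which one perceptron-style pass replaces a min-max program.

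## 1 Introduction

Autoregressive models are fit one token at a time but judged on whole sequences. When the data come from a model in the class, maximum likelihood learns the sequence distribution at a rate with no explicit dependence on the horizon $H$ (Foster et al., 2024a). Otherwise it may multiply the error of the best model by a factor of order $H$. Rohatgi et al. (2025) call this *error amplification*. They show that an inefficient estimator avoids it and that, under a cryptographic assumption, every efficient learner suffers from it. The latter theorem is the subject of this paper.

### 1.1 Error Amplification for Efficient Learners

Given sequences drawn from an arbitrary model $\pi^\star$, a learner for a class $\Pi$ seeks a model $\hat\pi$ with

$$D_{\mathsf H}^2(\mathbb P^{\hat\pi},\mathbb P^{\pi^\star})\lesssim \epsilon+C_{\mathtt{apx}}\cdot\mathsf{OPT},\qquad \mathsf{OPT}:=\min_{\pi\in\Pi}D_{\mathsf H}^2(\mathbb P^{\pi},\mathbb P^{\pi^\star}).$$

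To bound $C_{\mathtt{apx}}$ from below, Rohatgi et al. start from the fact that a parity agrees with a low-degree polynomial on most inputs. The polynomial has large coefficients, so a model with bounded parameters can express only a tiny multiple of it. They therefore choose an expert whose $H$ tokens are independent given the context, each slightly biased toward the *true* parity.

That expert is awkward to simulate, because the reduction sees only one *noisy* label per context. The first step of their proof, and its principal new ingredient, undoes this noise in distribution. It truncates two binomial laws, bounds their density ratio, inverts the noise channel, and checks that the inverse yields probability distributions. The truncation error is then carried through the rest of the argument.

### 1.2 Our Question: Must the Noise Be Undone?

The most direct reduction would bias the tokens toward the noisy label itself. The tokens are then dependent given the context, and the features used by Rohatgi et al. no longer fit them. However, an autoregressive model may look at earlier tokens. We ask whether this freedom is enough to absorb the dependence.

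### 1.3 Contributions

**A direct proof of the lower bound (Section 3.1).** It is enough. Given the past, the next token's mean is a tiny multiple of the posterior mean of the label. Its logit is therefore tiny, and depends on the context only through one bit, the parity. Every function of one bit is affine, so the logit is linear in suitable features wherever the polynomial equals the parity. The simulation is exact, and no channel inversion, truncation or density-ratio estimate is needed. The proof uses only Hoeffding's and Chebyshev's inequalities and the standard comparison of Hellinger and total variation distance.

**A direct proof of the upper bound (Section 3.2).** Rohatgi et al. also achieve $C_{\mathtt{apx}}=O(H/K)$ in time that grows with $K$. As a complement, we prove this with a one-pass algorithm and remove a factor exponential in $K^2$ from the running time. Neither of our proofs depends on the other.

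## 2 Problem Setting: Autoregressive Linear Models

**Basic notation.** We write $D_{\mathsf H}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ and $D_{\mathsf{TV}}(P,Q)=\frac12\int|dP-dQ|$. These satisfy $\frac12D_{\mathsf H}^2\le D_{\mathsf{TV}}\le D_{\mathsf H}$. The symbol $\lesssim$ hides a constant factor.

**Policies.** Tokens lie in $\mathcal A=\{-1,1\}$. A policy $\pi$ assigns a distribution on $\mathcal A^H$ to each context $x$. For a fixed context distribution, $\mathbb P^\pi$ is the joint law of $(x,a_{1:H})$. A feature map $\phi$ with values in $\mathbb R^d$ and a closed convex set $\Theta\subset\mathbb R^d$ define the class $\Pi=\{\pi_\theta:\theta\in\Theta\}$, where

$$\pi_\theta(a_h\mid x,a_{1:h-1})\propto\exp\langle\theta,\phi(x,a_{1:h})\rangle .$$

**Computational framework.** We use the framework of Rohatgi et al. The learner receives i.i.d. trajectories from $\mathbb P^{\pi^\star}$, and has oracles for $\phi$ and for Euclidean projection onto $\Theta$. It returns a conditional sampler for a policy $\hat\pi$, which need not lie in $\Pi$.

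**Assumption 2.1 (Norm bounds).** For parameters $B,B_{\mathsf{dot}}\ge1$, every $\theta\in\Theta$ and every value of $\phi$ satisfy $\|\theta\|_2,\|\phi\|_2\le B$ and $|\langle\theta,\phi\rangle|\le B_{\mathsf{dot}}$.

**Noisy parities.** For $S\subseteq[n]$ and $x\in\{0,1\}^n$, let $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$. A sample from $\mathsf{LPN}_S$ is a pair $(x,y)$ in which $x$ is uniform and, given $x$, the sign $y$ equals $\chi_S(x)$ with probability $3/4$.

**Assumption 2.2 (Sub-exponential decisional LPN).** Consider an algorithm with a sampling oracle for pairs $(x,y)$. Suppose it accepts with probability at least $5/8$ under every $\mathsf{LPN}_S$, and with probability at most $1/2$ when $x$ and $y$ are independent and uniform. Then its running time is at least $2^{n^{1-o(1)}}$.

This is the hypothesis of Rohatgi et al. at noise rate $1/4$, the rate their proof uses.

## 3 Computational-Statistical Tradeoffs via Direct Arguments

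### 3.1 The Computational Lower Bound

The following theorem contains Theorem 5.3 of Rohatgi et al. (2025).

**Theorem 3.1.** *Let Assumption 2.2 hold and let $c,C>0$. There is no learner with the following property. On every instance satisfying Assumption 2.1 with $B=B_{\mathsf{dot}}=1$, for every $\pi^\star$ and $\epsilon\in(0,1)$, it takes $T=(dH/\epsilon)^C$ trajectories, runs in time $O(T)$, and returns an $O(T)$-time conditional sampler for a policy $\hat\pi$ that satisfies, with probability at least $9/10$,*

$$D_{\mathsf H}^2(\mathbb P^{\hat\pi},\mathbb P^{\pi^\star})\lesssim\epsilon+e^{(\log\max(d,H))^{1-c}}\cdot\mathsf{OPT}.\tag{1}$$

**Implications.** The original statement has $B=\sqrt d$ and $B_{\mathsf{dot}}=1$. A learner for those bounds is also a learner for $B=1$, so that statement follows.

**Proof overview.** We turn an LPN sample $(x,y)$ into a trajectory with context $x$ and $H=\beta^{-2}$ independent tokens of mean $\beta y$. With $y$ hidden, the next token has probability proportional to $\exp(a_h(u+v\chi_S(x)))$. Here $u$ and $v$ are known functions of the past, both of size $O(\beta)$. Substituting a polynomial for $\chi_S$ gives a linear model that is exactly right on most contexts, and a small $\beta$ offsets the polynomial's large coefficients. A learner satisfying (1) then has vanishing error, so a majority vote over its tokens predicts the parity. The full proof is in Appendix B.

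### 3.2 Trading Computation for Approximation

The next theorem implies the guarantee in Theorem 5.4 of Rohatgi et al. (2025), by a different algorithm. Here time counts arithmetic operations and feature queries.

**Theorem 3.2.** *Let Assumption 2.1 hold, and let $K\in[H]$, $\epsilon\in(0,1)$ and $\delta\in(0,1/2)$. There is a learner that takes*

$$N=(2^{B^2}H/\epsilon)^{O(B^2K)}\log(H/\delta)$$

*trajectories and returns a policy $\hat\pi$ that satisfies, with probability at least $1-\delta$,*

$$D_{\mathsf H}^2(\mathbb P^{\hat\pi},\mathbb P^{\pi^\star})\le\epsilon+112\lceil H/K\rceil\cdot\mathsf{OPT}.$$

*Learning and sampling take time $\mathrm{poly}(N,d,H)$, where $d$ enters only through handling feature vectors.*

**Implications.** The earlier bound has $2^{B^2+K}$ in place of $2^{B^2}$. For constant $B$ and $\epsilon\ge1/\mathrm{poly}(H)$, Theorem 3.2 gives ratio $O(H^\alpha)$ in time $e^{\widetilde O(H^{1-\alpha})}\mathrm{poly}(d)$. This is sub-exponential in $H$ for every $\alpha\in(0,1)$, while the earlier bound is so only for $\alpha>1/2$.

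**Overview of the algorithm and proof.** We keep two ideas of Rohatgi et al.: cutting the sequence into chunks of length $K$, and approximating chunk probabilities by a kernel. Within a chunk, we look for a forecast $q$ with $\mathbb E_{p^\star}[p_\theta/q]\le1+o(1)$. A short inequality turns this condition into a constant approximation ratio. The condition is linear in $p_\theta$, so a perceptron argument enforces it. This replaces their saddle-point solver, ellipsoid projections, rounding and uniform convergence bounds. The full proof is in Appendix C.

## 4 Conclusion

An autoregressive linear model can carry out the posterior computation that accounts for label noise, so a hardness reduction need not remove that noise. Two questions remain.

- *Polynomial lower bounds.* Does LPN rule out $C_{\mathtt{apx}}=H^\alpha$ for improper learners, for some fixed $\alpha>0$? In our construction the horizon is super-polynomial in the ratio it excludes.
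- *Expert densities.* Does hardness persist when the learner also sees the expert's token probabilities? In our construction they reveal the parity.

## References

J. Alman and R. Williams. Probabilistic rank and matrix rigidity. *STOC*, 2017.

Y. Baraud and L. Birgé. Rho-estimators revisited: General theory and applications. *Annals of Statistics*, 2018.

A. Daniely. Complexity theoretic limitations on learning halfspaces. *STOC*, 2016.

I. Diakonikolas, D. Kane, P. Manurangsi, and L. Ren. Hardness of learning a single neuron with adversarial label noise. *AISTATS*, 2022.

I. Doron-Arad, I. Mehalel, and E. Mossel. Stochastic autoregressive learning. arXiv:2608.07224, 2026.

D. J. Foster, A. Block, and D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. *NeurIPS*, 2024a.

D. J. Foster, Y. Han, J. Qian, and A. Rakhlin. Online estimation via offline estimation: An information-theoretic framework. arXiv:2404.10122, 2024b.

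T. Jiang, H. Zhang, Y. Li, and S. Cai. Square-root error amplification in proper autoregressive learning. arXiv:2611.40738, 2026.

J. Q. Li. *Estimation of Mixture Models*. PhD thesis, Yale University, 1999.

R. S. Liptser and A. N. Shiryaev. *Statistics of Random Processes I*. Springer, second edition, 2001.

J. C. Perdomo and B. Recht. In defense of defensive forecasting. arXiv:2506.11848, 2025.

D. Rohatgi, A. Block, A. Huang, A. Krishnamurthy, and D. J. Foster. Computational-statistical tradeoffs at the next-token prediction barrier: Autoregressive and imitation learning under misspecification. *COLT*, 2025. arXiv:2502.12465.

S. Shalev-Shwartz, O. Shamir, and K. Sridharan. Learning kernel-based halfspaces with the 0-1 loss. *SIAM Journal on Computing*, 2011.

L. N. Trefethen. *Approximation Theory and Approximation Practice*. SIAM, 2013.

V. Vovk, A. Takemura, and G. Shafer. Defensive forecasting. *AISTATS*, 2005.

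Y. Xu, Y. Yuan, and R. Zhan. Autoregressive learning in joint KL: Sharp oracle bounds and lower bounds. arXiv:2605.12316, 2026.

# Part I: Additional Discussion

## A Additional Related Work

**Agnostic learning lower bounds.** The closest work is Rohatgi et al. (2025). From it we take the use of LPN, the idea of diluting the signal over a long horizon, and decoding by majority. Replacing a parity by a polynomial that is correct near the middle layer of the cube appears earlier in Daniely (2016) and Diakonikolas et al. (2022), and in the rigidity bounds of Alman and Williams (2017). We write this polynomial in Newton's form, which makes its size easy to bound.

Our change is the choice of expert and features. The principle behind it is classical in filtering: a process with a hidden drift can be described by the posterior mean of that drift (Liptser and Shiryaev, 2001). Our features depend on past tokens, as the model permits, whereas those in the original construction do not.

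**Misspecified autoregressive learning.** Jiang et al. (2026) achieve ratio $O(\min\{d,\sqrt H\})$ in polynomial time. Using Label Cover, they show that $\sqrt H$ is optimal for proper learners and context-independent mixtures. Their lower bound does not cover the arbitrary samplers allowed in Theorem 3.1. Xu et al. (2026) study misspecification in KL divergence. Doron-Arad et al. (2026) prove LPN-hardness when only the final token is observed.

**Robust estimation and forecasting.** The kernel relaxation in Appendix C is due to Shalev-Shwartz et al. (2011), and Rohatgi et al. extended it to chunks. Our saving in running time comes from asking for multiplicative rather than additive accuracy. The condition $\mathbb E_{p^\star}[p/q]\le1$ is the optimality condition for likelihood over a convex class (Li, 1999), and likelihood is known to be robust in Hellinger distance over such classes (Baraud and Birgé, 2018). Our algorithm is an instance of defensive forecasting (Vovk et al., 2005; Perdomo and Recht, 2025).

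# Part II: Proofs

## B Proof of Theorem 3.1 (Computational Lower Bound)

### B.1 Definitions

Fix integers $n$ and $1\le t\le n/2$. Let $\mathcal U$ be the family of subsets of $[n]$ of size at most $2t$. Let $R$ be the least power of two with $R\ge(2n+1)^{2t}$, and set

$$d=1+|\mathcal U|\le R,\qquad\beta=\frac1{2R^3},\qquad H=\beta^{-2}.$$

**The expert.** For a sign $y$, let $\mathsf{Enc}(y)$ be a sequence of $H$ independent signs, each of mean $\beta y$. For a sign $\sigma$, let $Q_\sigma$ be the law of $\mathsf{Enc}(y)$ when $y$ equals $\sigma$ with probability $3/4$. Contexts are uniform on $\{0,1\}^n$, and the expert for $S\subseteq[n]$ is

$$\pi^\star_S(\cdot\mid x)=Q_{\chi_S(x)}.$$

By definition, if $(x,y)\sim\mathsf{LPN}_S$, then $(x,\mathsf{Enc}(y))\sim\mathbb P^{\pi^\star_S}$.

**The policy class.** Under $Q_\sigma$, the mean of $a_h$ given $a_{1:h-1}$ is $\beta\,\mathbb E[y\mid a_{1:h-1}]$. By Bayes' rule, this equals

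$$\mu_\sigma=\beta\,\frac{W_{1}-W_{-1}}{W_{1}+W_{-1}}\in[-\beta,\beta],\qquad W_y=(2+\sigma y)\prod_{i<h}(1+\beta ya_i).$$

Define functions $u,v$ of $a_{1:h-1}$ by $u+\sigma v=\operatorname{artanh}\mu_\sigma$ for $\sigma=\pm1$. Then $|u|,|v|\le\operatorname{artanh}\beta\le2\beta$. A sign with mean $\tanh\ell$ takes the value $a$ with probability proportional to $e^{a\ell}$, so

$$\pi^\star_S(a_h\mid x,a_{1:h-1})\propto\exp\big(a_h(u+v\chi_S(x))\big).\tag{2}$$

We take

$$\Theta=[-1/d,1/d]^d,\qquad\phi(x,a_{1:h})=\frac{a_h}{2\beta d}\Big(u,\ \big(v\chi_U(x)\big)_{U\in\mathcal U}\Big),$$

with $\phi=0$ on the empty prefix. Neither depends on $S$. The features also lie in the cube $\Theta$, so Assumption 2.1 holds with $B=B_{\mathsf{dot}}=1$.

### B.2 Bounding the Misspecification

**Lemma B.1.** *For every $S\subseteq[n]$, some $\theta\in\Theta$ satisfies $\pi_\theta(\cdot\mid x)=\pi^\star_S(\cdot\mid x)$ on all but a $2e^{-2t^2/n}$ fraction of contexts. In particular, $\mathsf{OPT}\le4e^{-2t^2/n}$.*

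**Proof.** Put $b=\lceil|S|/2\rceil-t$ and $m(x)=\sum_{i\in S}x_i-b$, an integer with $|m(x)|\le n$. Define

$$g(x)=(-1)^b\sum_{j=0}^{2t}(-2)^j\binom{m(x)}j,\qquad\text{where }\binom mj=\prod_{i=0}^{j-1}\frac{m-i}{i+1}.$$

If $0\le m(x)\le2t$, the binomial theorem gives $g(x)=(-1)^b(1-2)^{m(x)}=\chi_S(x)$. This condition holds whenever $\sum_{i\in S}x_i$ is within $t$ of $|S|/2$. By Hoeffding's inequality, it fails with probability at most $2e^{-2t^2/n}$.

Each factor $(m(x)-i)/(i+1)$ has absolute value at most $n$, so $|g|\le\sum_{j\le2t}(2n)^j\le R$ everywhere. Since $g$ has degree at most $2t$, it has an expansion $g=\sum_{U\in\mathcal U}\hat g_U\chi_U$, and $|\hat g_U|=|\mathbb E[g\chi_U]|\le R$.

Let $\theta=2\beta d\,(1,(\hat g_U)_{U\in\mathcal U})$. Its entries have absolute value at most $2\beta dR=d/R^2\le1/d$, so $\theta\in\Theta$. Moreover,

$$\langle\theta,\phi(x,a_{1:h})\rangle=a_h(u+vg(x)).$$

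If $g(x)=\chi_S(x)$, this matches (2) at every prefix, so the two policies agree on context $x$. ∎

### B.3 Putting Everything Together

**Proof of Theorem 3.1.** Suppose such a learner exists. Decreasing $c$ only weakens (1) on our instances, so assume $c<1$. Take $n$ large, $t=\lceil n^{1-c/3}\rceil$ and $\epsilon=1/n$. Consider the following distinguisher.

1. Draw $T$ samples $(x,y)$ and run the learner on the trajectories $(x,\mathsf{Enc}(y))$, obtaining $\hat\pi$.
2. Draw a fresh sample $(x,y)$ and $1000$ independent sequences from $\hat\pi(\cdot\mid x)$. Let $\hat y$ be the majority of all their tokens, with ties resolved to $1$.
3. Accept if $\hat y=y$.

If the learner or its sampler fails to answer within its time bound, use $\hat y=1$.

*Running time.* The features have an explicit formula, and projection onto $\Theta$ clips each coordinate. Since $d\le H=2^{O(t\log n)}$, the total time is $\mathrm{poly}(T,d,H)=2^{O(n^{1-c/3}\log n)}$.

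*Uniform labels.* The fresh label $y$ is independent of $\hat y$, so the acceptance probability is $1/2$.

*Noisy parities.* Under $\mathsf{LPN}_S$, the learner receives exact samples from $\pi^\star_S$. Also $\log\max(d,H)\le n$ for large $n$. By (1) and Lemma B.1, with probability at least $9/10$,

$$D_{\mathsf{TV}}^2(\mathbb P^{\hat\pi},\mathbb P^{\pi^\star_S})\lesssim\frac1n+\exp\big(n^{1-c}-2n^{1-2c/3}\big)=o(1),\tag{3}$$

uniformly in $S$.

Suppose first that Step 2 used $\pi^\star_S$ in place of $\hat\pi$. For one sequence, let $Z=(\beta H)^{-1}\sum_ha_h$. Given the sign that the sequence encodes, $Z$ has that sign as its mean and has variance at most $1/(\beta^2H)=1$. Hence $\mathbb E[Z\mid x]=\chi_S(x)/2$ and $\mathbb E[Z^2\mid x]\le2$. Chebyshev's inequality for the average of $1000$ copies gives

$$\Pr[\hat y\ne\chi_S(x)]\le\frac{2/1000}{(1/2)^2}=0.008.$$

Using $\hat\pi$ instead changes this probability by at most

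$$1000\,\mathbb E_xD_{\mathsf{TV}}\big(\hat\pi(\cdot\mid x),\pi^\star_S(\cdot\mid x)\big)=1000\,D_{\mathsf{TV}}(\mathbb P^{\hat\pi},\mathbb P^{\pi^\star_S}),$$

which is $o(1)$ when (3) holds. Finally, $y\ne\chi_S(x)$ with probability $1/4$. By a union bound, for large $n$ the distinguisher accepts with probability at least

$$1-0.1-0.008-0.25-o(1)>5/8.$$

This contradicts Assumption 2.2. ∎

**Remark B.2 (Finite precision).** The reduction also works in the bit model. Since $\beta$ is dyadic, $\mathsf{Enc}$ can be sampled exactly. In time $\mathrm{poly}(d,H)$, each feature vector can be deterministically approximated to within $2^{-H}$ per coordinate by a rational point of $\Theta$. Use these approximations as the feature map. Since $\|\theta\|_1\le1$, each token probability moves by at most $2^{-H}$, and $\mathbb P^{\pi_\theta}$ moves by at most $H2^{-H}$ in total variation. The bound on $\mathsf{OPT}$ grows by at most $2H2^{-H}$, which does not affect (3).

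## C Proof of Theorem 3.2 (Computational-Statistical Tradeoff)

### C.1 Definitions and Cited Results

We use two known results.

**Bernstein's bound** (Trefethen, 2013, Theorem 8.1). Suppose $F$ is analytic and $|F|\le1$ inside the ellipse with foci $\pm1$ whose semi-axes sum to $\rho>1$. Then the coefficient of the Chebyshev polynomial $T_j$ in the expansion of $F$ has absolute value at most $2\rho^{-j}$.

**Hellinger subadditivity** (Foster et al., 2024b, Lemma D.2). Let $P,Q$ be laws of a finite sequence $(Z_j)$, and let $P_j,Q_j$ be their conditional laws for $Z_j$. Then

$$D_{\mathsf H}^2(P,Q)\le7\,\mathbb E_P\sum_jD_{\mathsf H}^2\big(P_j(\cdot\mid Z_{<j}),Q_j(\cdot\mid Z_{<j})\big).\tag{4}$$

In Steps 1–3 we consider one chunk $a\in\mathcal A^K$. Let $s$ consist of the context and all earlier tokens, with $\mathbb E_s$ taken under $\mathbb P^{\pi^\star}$. Write $p^\star(a\mid s)$ and $p_\theta(a\mid s)$ for the conditional laws of the chunk under $\pi^\star$ and $\pi_\theta$. Fix an accuracy $\xi\in(0,1/2]$.

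### C.2 Step 1: A Linear Certificate for Hellinger Distance

**Lemma C.1.** *For distributions $p,p^\star,q$ on a finite set, with $q>0$,*

$$D_{\mathsf H}^2(q,p^\star)\le4D_{\mathsf H}^2(p,p^\star)+2\Big(\sum\frac{pp^\star}q-1\Big).$$

**Proof.** Let $r=\sqrt{pp^\star}$. It lies between $p$ and $p^\star$ pointwise, so $\sum(\sqrt r-\sqrt{p^\star})^2\le D_{\mathsf H}^2(p,p^\star)$. Also,

$$\sum(\sqrt q-\sqrt r)^2\le\sum\frac{(q-r)^2}q=D_{\mathsf H}^2(p,p^\star)+\sum\frac{pp^\star}q-1.$$

Twice the sum of these two bounds is at least $D_{\mathsf H}^2(q,p^\star)$. ∎

### C.3 Step 2: Kernel Approximation

**Lemma C.2.** *For some $m=O(B^2(B^2+\log(K/\xi)))$ and $M=3^{(m+1)K}$, there are vectors $\Psi(s,a)$ and $v_\theta$ of Euclidean norm at most $M$ such that, for all $s$, $a$ and $\theta\in\Theta$,*

$$p_\theta(a\mid s)\le\langle v_\theta,\Psi(s,a)\rangle\le e^\xi p_\theta(a\mid s).$$

*Inner products between values of $\Psi$ take time $\mathrm{poly}(d,H,m)$.*

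**Proof.** Put $u_h=(\phi(s,a_{1:h})-\phi(s,a_{1:h-1},-a_h))/(2B)$ and $F(z)=1/(1+e^{-2B^2z})$. Then $\|u_h\|_2\le1$ and $p_\theta(a\mid s)=\prod_{h=1}^KF(\langle\theta/B,u_h\rangle)$.

On the strip $|\operatorname{Im}z|\le1/(2B^2)$, the exponential has positive real part, so $F$ is analytic and $|F|\le1$. The strip contains the ellipse with $\rho=1+1/(2B^2)$. By Bernstein's bound, truncating the Chebyshev series at degree $m$ incurs error at most $4B^2\rho^{-m}$ on $[-1,1]$. For $m$ of the stated order, this is at most $\eta:=\xi e^{-2B^2}/(4K)$.

Add $\eta$ to the truncation and call the result $P(z)=\sum_{j\le m}\alpha_jz^j$. On $[-1,1]$ we have $F\ge e^{-2B^2}/2$, and hence

$$F\le P\le F+2\eta\le(1+\xi/K)F.$$

The recurrence $T_{j+1}=2zT_j-T_{j-1}$ bounds the $\ell_1$ norm of the coefficients of $T_j$ by $3^j$. Thus $\sum_j|\alpha_j|\le\eta+2\sum_{j\le m}3^j\le3^{m+1}$. Define

$$\Psi(s,a)=\bigotimes_{h=1}^K\bigoplus_{j=0}^mu_h^{\otimes j},\qquad v_\theta=\Big(\bigoplus_{j=0}^m\alpha_j(\theta/B)^{\otimes j}\Big)^{\otimes K}.$$

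Both have norm at most $M$. Their inner product is $\prod_hP(\langle\theta/B,u_h\rangle)$, which gives the claimed inequalities. Finally, $\langle\Psi(s,a),\Psi(s',a')\rangle=\prod_h\sum_{j\le m}\langle u_h,u'_h\rangle^j$. ∎

### C.4 Step 3: Learning One Chunk

**The forecast.** Let $\gamma=\xi2^{-K}$. Given scores $f:\mathcal A^K\to\mathbb R$, define a distribution $q\ge\gamma$ as follows.

- If $\max f>0$, let $q(a)=\max\{\gamma,f(a)/\lambda\}$, where $\lambda>0$ makes the total mass $1$. Such a $\lambda$ exists by continuity and can be found by sorting the scores.
- Otherwise, give mass $\gamma$ to every point and the remaining mass to the first maximizer of $f$.

In both cases, $q-\gamma$ is supported on maximizers of $f/q$. For any distribution $\nu\ge\gamma$, the nonnegative vector $\nu-\gamma$ has the same total mass as $q-\gamma$. Therefore

$$\sum_a(\nu(a)-q(a))\frac{f(a)}{q(a)}\le0.\tag{5}$$

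**The algorithm.** Start from $w_1=0$ and process the samples $(s^i,a^i)_{i=1}^N$ in order. For each $s$, let $q_i(\cdot\mid s)$ be the forecast for the scores $\langle w_i,\Psi(s,\cdot)\rangle$. Put $\nu_i(a)=\gamma+(1-\xi)\mathbf 1[a=a^i]$ and update

$$w_{i+1}=w_i+\Delta_i,\qquad\Delta_i=\sum_a\Big(\frac{\nu_i(a)}{q_i(a\mid s^i)}-1\Big)\Psi(s^i,a).$$

Return $\bar q=\frac1N\sum_iq_i$. Each $w_i$ is stored as a linear combination of at most $N2^K$ values of $\Psi$. Running the algorithm and evaluating $\bar q$ therefore take time $\mathrm{poly}(N,2^K,m,d,H)$.

**Lemma C.3.** *Fix $\theta\in\Theta$ and $\delta'\in(0,1/2)$. If $N$ is at least a sufficiently large constant times $M^4(\gamma\xi)^{-2}\log(1/\delta')$, then with probability at least $1-\delta'$,*

$$\mathbb E_sD_{\mathsf H}^2(\bar q,p^\star)\le4\,\mathbb E_sD_{\mathsf H}^2(p_\theta,p^\star)+16\xi.$$

**Proof.** We have $\|\Delta_i\|_2\le M(1/\gamma+2^K)\le G:=2M/\gamma$. By (5), $\langle w_i,\Delta_i\rangle\le0$. Hence $\|w_{N+1}\|_2^2\le NG^2$, and so $\sum_i\langle v_\theta,\Delta_i\rangle\le MG\sqrt N$.

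Let $\mathbb E_i$ denote expectation given the first $i-1$ samples. Since $|\langle v_\theta,\Delta_i\rangle|\le MG$, the Azuma–Hoeffding inequality gives, with probability at least $1-\delta'$,

$$\frac1N\sum_i\mathbb E_i\langle v_\theta,\Delta_i\rangle\le\frac{MG\big(1+\sqrt{2\log(1/\delta')}\big)}{\sqrt N}\le\xi.$$

Given the earlier samples and $s^i$, the mean of $\nu_i$ is at least $(1-\xi)p^\star(\cdot\mid s^i)$. Lemma C.2 thus gives

$$\mathbb E_i\langle v_\theta,\Delta_i\rangle\ge(1-\xi)\,\mathbb E_s\sum_a\frac{p_\theta p^\star}{q_i}-e^\xi.$$

Averaging over $i$ and using the convexity of $z\mapsto1/z$, we obtain

$$\mathbb E_s\sum_a\frac{p_\theta p^\star}{\bar q}\le\frac{e^\xi+\xi}{1-\xi}\le1+8\xi.$$

Apply Lemma C.1 for each $s$ and take expectations. ∎

### C.5 Putting Everything Together

**Proof of Theorem 3.2.** Split the horizon into $\lceil H/K\rceil$ chunks of length at most $K$. Run the algorithm on each chunk with $\xi=\epsilon/(112H)$ and $\delta'=\delta/H$. Let $\hat\pi$ generate the chunks in order from the resulting forecasts. Since $m=O(B^2\log(2^{B^2}H/\epsilon))$, the sample size required by Lemma C.3 and the running time are as stated.

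Let $\theta$ attain $\mathsf{OPT}$. For a fixed chunk, let $P$ and $Q$ be the laws of $(s,a)$ under $\pi^\star$ and $\pi_\theta$. The triangle inequality and data processing give

$$\sqrt{\mathbb E_sD_{\mathsf H}^2(p_\theta,p^\star)}=D_{\mathsf H}(P,P_sQ_{a\mid s})\le D_{\mathsf H}(P,Q)+D_{\mathsf H}(Q_s,P_s)\le2\sqrt{\mathsf{OPT}}.$$

By Lemma C.3 and a union bound, with probability at least $1-\delta$ every chunk has expected squared Hellinger error at most $16(\mathsf{OPT}+\xi)$. The two policies share the context distribution, so (4) yields

$$D_{\mathsf H}^2(\mathbb P^{\hat\pi},\mathbb P^{\pi^\star})\le112\lceil H/K\rceil(\mathsf{OPT}+\xi)\le\epsilon+112\lceil H/K\rceil\cdot\mathsf{OPT}.\qquad∎$$
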